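# Logics of Higher-Order Strong Noncontingency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposition is strongly noncontingent, written $\blacktriangle p$, if its actual truth value is its value at every accessible world. We study the axiom $\blacktriangle^n p$, which excludes weak contingency of order $n$. For $n\le 3$, it defines a first-order frame property, and adding it to the minimal logic of strong noncontingency gives a strongly complete, decidable system with the finite model property. For every $n\ge 4$, all of this fails. The system is undecidable and Kripke incomplete, and the formulas valid on its frames form a $\Pi^0_2$-hard set, so they have no recursive axiomatization. The same dichotomy holds for the normal modal logics $\mathbf T+\Delta^n p$, where $\Delta$ is ordinary noncontingency.

## 1 Introduction

On Hintikka's analysis of embedded questions [9], an agent knows whether $p$ when she knows $p$ if it is true and knows $\neg p$ if it is false. Fan [5] turned this into an operator $\blacktriangle$ of *strong noncontingency*, whose negation is *weak contingency*. He gave a minimal system $\mathbf K^\blacktriangle$ for it, and proved completeness theorems for several extensions.

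Two items in that paper begin a sequence. The formula $\blacktriangle p$ defines the frames in which no world has access to another. The axioms $\blacktriangle p\to\blacktriangle\blacktriangle p$ and $\neg\blacktriangle p\to\blacktriangle\neg\blacktriangle p$ together amount to $\blacktriangle\blacktriangle p$: the agent always knows whether she knows whether $p$. What happens further along? The axiom $\blacktriangle^n p$ allows ignorance of the first $n-1$ orders and forbids it from order $n$ on. For ordinary noncontingency, axioms of this shape go back to Montgomery and Routley [13].

Let $\mathbf K^\blacktriangle_n$ be $\mathbf K^\blacktriangle+\blacktriangle^n p$, and let $\mathbb F_n$ be the class of frames validating $\blacktriangle^n p$. We ask whether $\mathbf K^\blacktriangle_n$ axiomatizes $\mathbb F_n$, and whether it is decidable. The axiom has one occurrence of one variable and no Boolean connective, so one might expect positive answers throughout. In fact the answers change at the fourth order.

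**Theorem 1.** *Let $n\ge1$.*

1. *If $n\le3$, then $\mathbb F_n$ is first-order definable. The system $\mathbf K^\blacktriangle_n$ is sound and strongly complete with respect to $\mathbb F_n$, has the finite model property, and is decidable.*
2. *If $n\ge4$, then $\mathbf K^\blacktriangle_n$ is undecidable and is not the logic of any class of frames. The set of formulas valid on $\mathbb F_n$ is $\Pi^0_2$-hard, and no set of first-order sentences defines $\mathbb F_n$.*

Section 2 fixes notation. Sections 3 and 4 treat definability and completeness for $n\le3$. Section 5 contains the main construction, which shows that for $n\ge4$ the axiom can force a given program to preserve an invariant. Section 6 applies this to counter machines. Section 7 discusses earlier work, and Section 8 lists some open questions.

## 2 Language and Semantics

The language $\mathcal L(\blacktriangle)$ is given by
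$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\blacktriangle\varphi .$$
In a frame $\langle S,R\rangle$, put $N(s)=\{s\}\cup R(s)$. We say that $s$ *sees* the members of $N(s)$, so every world sees itself. For $A\subseteq S$, write $-A=S\setminus A$ and
$$\boxdot A=\{s\mid N(s)\subseteq A\},\qquad \blacktriangle A=\boxdot A\cup\boxdot(-A).$$
If $A$ is the truth set of $\varphi$ in a model, then $\blacktriangle A$ is that of $\blacktriangle\varphi$. Hence $\boxdot A$ is the truth set of $\boxdot\varphi:=\varphi\land\blacktriangle\varphi$. We call $\emptyset$ and $S$ *trivial*. In a rooted (point-generated) frame, $\blacktriangle A=S$ iff $A$ is trivial.

The system $\mathbf K^\blacktriangle$ has the tautologies, modus ponens, uniform substitution, the axioms
$$\blacktriangle\top,\qquad \blacktriangle\neg p\leftrightarrow\blacktriangle p,\qquad \blacktriangle p\land\blacktriangle q\to\blacktriangle(p\land q),$$
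and the rule from $\varphi\to\psi$ to $\blacktriangle\varphi\land\varphi\to\blacktriangle\psi$.

We use the canonical model of [5, §6]. Its worlds are the maximal consistent sets, and $sR^ct$ iff $\{\varphi\mid\boxdot\varphi\in s\}\subseteq t$. A formula is true at a world iff it belongs to that world. The construction applies unchanged to $\mathbf K^\blacktriangle_n$. The modality $\boxdot$ is normal, and $R^c$ is its usual canonical relation.

**Definition 2.** An *$n$-space* is a rooted frame $\langle S,R\rangle$ with a Boolean algebra $\mathcal A$ of subsets of $S$, closed under $\blacktriangle$, such that $\blacktriangle^nA=S$ for all $A\in\mathcal A$.

A rooted frame in $\mathbb F_n$, with all its subsets, is an $n$-space. So is a point-generated submodel of the canonical model of $\mathbf K^\blacktriangle_n$, with its definable subsets.

**Lemma 3.** *In an $n$-space, let $A\in\mathcal A$.*

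1. *If $\boxdot^{n-1}A\ne\emptyset$, then $A=S$.*
2. *If $n\ge2$ and $\blacktriangle^{n-2}A\ne\emptyset$, then every world sees a member of $\blacktriangle^{n-2}A$.*

*Proof.* For 1, we have $\boxdot^{n-1}A\subseteq\boxdot^jA\subseteq\blacktriangle^jA$ for $j<n$, so these sets are nonempty. Thus $\blacktriangle^{j+1}A=S$ implies $\blacktriangle^jA=S$, and we descend from $\blacktriangle^nA=S$.

For 2, let $B=\blacktriangle^{n-2}A$. Then $\blacktriangle B$ is trivial. If $\blacktriangle B=S$, then $B=S$. If $\blacktriangle B=\emptyset$, then every $N(s)$ meets $B$. ∎

## 3 Frame definability: the first three orders

The third order is tame because it does not allow $\boxdot A$ and $\boxdot(-A)$ to be both nonempty.

**Lemma 4.** *In a $3$-space, if $A\in\mathcal A$ and $\boxdot A\ne\emptyset$, then every world sees a member of $\boxdot A$.*

*Proof.* Put $B=-A$. By Lemma 3(2), it suffices to show that $\boxdot B=\emptyset$. Suppose $w\in\boxdot B$, and let $P=B\setminus\boxdot B$. Since $\boxdot A\subseteq\blacktriangle P$, Lemma 3(2) gives a world $u\in N(w)\cap\blacktriangle P$. Note that $u\in B$.

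Every member of $P$ sees a member of $A$, so it is not in $\blacktriangle P$. Hence $u\notin P$, and $N(u)$ misses $P$. It follows that $u\in\boxdot B$, and then that $N(u)\subseteq B\setminus P=\boxdot B$. By Lemma 3(1), $B=S$, which contradicts $\boxdot A\neq\emptyset$. ∎

**Proposition 5.** *Let $n\le3$. A frame is in $\mathbb F_n$ iff each of its point-generated subframes satisfies:*

- (i) *every world reaches every world in at most $n-1$ steps;*
- (ii) *if $n=3$, then for all $y,z$ there is $u\in N(z)$ with $N(u)\subseteq N(y)$.*

*In particular, $\mathbb F_n$ is first-order definable.*

*Proof.* We may assume that the frame is rooted. If it is in $\mathbb F_n$, then (i) follows from Lemma 3(1) with $A=-\{y\}$, and (ii) from Lemma 4 with $A=N(y)$.

The converse is clear for $n\le2$, as (i) makes every $\blacktriangle^{n-1}A$ trivial. Let $n=3$, and let $A$ be nontrivial with $\blacktriangle A\ne\emptyset$, say $\boxdot A\ne\emptyset$. By (ii), every world sees a member of $\boxdot A$. So $\blacktriangle A=\boxdot A$ and $\blacktriangle^2A=\boxdot^2A$, which is empty by (i). Hence $\blacktriangle^3A=S$.

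Condition (i) holds in all point-generated subframes iff, whenever $x$ reaches $y$ in at most $n$ steps, each reaches the other in at most $n-1$ steps. This is first-order, and so is (ii) restricted to pairs at distance at most 2. ∎

## 4 Axiomatization: the first three orders

**Theorem 6.** *For $n\le3$, the system $\mathbf K^\blacktriangle_n$ is sound and strongly complete with respect to $\mathbb F_n$, has the finite model property, and is decidable.*

*Proof.* Soundness is immediate. For completeness, we check (i) and (ii) in a point-generated submodel of the canonical model.

Let $y,z$ be worlds of this submodel. By Lemma 3(1), $\boxdot^{n-1}\varphi\in z$ implies $\varphi\in y$. By the standard description of powers of a canonical relation [1, Ch. 4], $z$ reaches $y$ in $n-1$ steps. For $n=3$, Lemma 4 shows that every finite subset of
$$\{\varphi\mid\boxdot\varphi\in z\}\cup\{\boxdot\psi\mid\boxdot\psi\in y\}$$
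is true at some world. A maximal consistent extension $u$ of this set witnesses (ii).

Now let $\varphi$ fail in a model on a rooted frame in $\mathbb F_n$. Write $x\sim y$ if $x$ and $y$ agree on the subformulas of $\varphi$. Replace $R(x)$ by the union $N'(x)$ of the $\sim$-classes that meet $N(x)$. This preserves the truth values of those subformulas, and it preserves (i) and (ii).

Identifying $x$ and $y$ when $x\sim y$ and $N'(x)=N'(y)$ is then a bounded morphism onto a finite countermodel, whose frame is in $\mathbb F_n$. Its size is bounded computably in $\varphi$, which gives decidability. ∎

Proposition 5 and Theorem 6 prove Theorem 1(1).

## 5 Simulating programs

From now on, fix $n\ge4$ and put $m=n-2$. Let $\eta=1$ if $m$ is even, and $\eta=0$ if $m$ is odd. We identify sets with their characteristic functions.

### 5.1 Programs and invariants

**Definition 7 (Structure).** A *signature* is a finite set $\Sigma$ of *sorts* with finitely many *arrows* $\sigma\Rightarrow\Lambda$, where $\Lambda\subseteq\Sigma\setminus\{\sigma\}$. We require distinguished sorts $E_0,\dots,E_m$ and an arrow $E_0\Rightarrow\{E_m\}$. For $1\le j\le m$, there is exactly one arrow from $E_j$, namely $E_j\Rightarrow\{E_{j-1}\}$.

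A *structure* is a set $W$ of points, each with a sort, together with a successor relation. We write $W_K$ for the set of points with sorts in $K$, and use the name of a sort for its set of points. For each arrow $\sigma\Rightarrow\Lambda$, every point of sort $\sigma$ must have a successor in $W_\Lambda$. It has no successors outside these sets $W_\Lambda$. We also require $E_m\ne\emptyset$.

For $e\in E_m$, let $M(e)\subseteq E_0$ be the set of points reached from $e$ in $m$ steps. A structure is *thin* if each $E_j$ is a singleton $\{e_j\}$.

**Definition 8 (Program).** A *program* has a signature and finitely many *states* $\alpha$, each with a set $K_\alpha\subseteq\Sigma$. The states include $0$ and $1$, with $K_0=K_1=\emptyset$, and $*$, with $K_*=\{E_0\}$.

It also has finitely many *instructions* $(\alpha,\beta,K,T)$. Here $\alpha,\beta$ are states, the *scope* $K\subseteq\Sigma$ includes $K_\alpha\cup K_\beta$, and $T$ is a finite set of conditions on assignments $q:W_K\to\{0,1\}$. A condition has one of two forms, where $\sigma\in K$ and $\varepsilon,\varepsilon'\in\{0,1\}$:

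- $\sigma=\varepsilon$: every point of sort $\sigma$ has value $\varepsilon$;
- $\sigma:\varepsilon\to\varepsilon'$: every point of sort $\sigma$ with value $\varepsilon$ has a successor in $W_K$ with value $\varepsilon'$.

A *node* is a pair $(\alpha,u)$ with $u\subseteq W_{K_\alpha}$. An assignment $q$ that satisfies $T$ *joins* the nodes $(\alpha,q\cap W_{K_\alpha})$ and $(\beta,q\cap W_{K_\beta})$.

**Definition 9 (Invariant).** An *invariant* of a program on a structure is a map $\Phi$ from nodes to $\{0,1\}$ such that:

- (I1) $\Phi(0,\emptyset)=0$ and $\Phi(1,\emptyset)=1$;
- (I2) joined nodes have the same value;
- (I3) $\Phi(*,u)=1$ whenever $M(e)\subseteq u$ for some $e\in E_m$.

An *$\mathcal A$-invariant* is defined in the same way, using only nodes and assignments whose sets belong to $\mathcal A$.

The sorts $E_j$ and clause (I3) are needed only for $\Pi^0_2$-hardness.

**Theorem 10 (Simulation).** *From a program one can compute a formula $\theta\in\mathcal L(\blacktriangle)$ with the following properties.*

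- (a) *If the program has an invariant on a thin structure, then $\theta$ is true throughout some model on a frame in $\mathbb F_n$.*
- (b) *Suppose $\theta$ is true throughout an $n$-space, under a valuation in $\mathcal A$. Then the program has an $\mathcal A$-invariant on a structure $W\subseteq S$. The sorts of $W$ belong to $\mathcal A$, and its successor relation is $R$ restricted to pairs of different sorts.*

The rest of this section proves the theorem. The idea is that a set $A$ of worlds codes a position of the program. By Lemma 3(2), if $\blacktriangle^mA$ is nonempty, then every world sees a member of it. For each move of the program, we provide a world whose view of $\blacktriangle^mA$ is unaffected by that move. Nonemptiness of $\blacktriangle^mA$ is then an invariant. Further worlds ensure that sets which code nothing become trivial in time.

### 5.2 Modes and links

We first break instructions into smaller moves. Each *mode* $\gamma$ has a sign function $\mathrm{sg}_\gamma:\Sigma\to\{0,1\}$, a set of *pinned* sorts, and at most one *armed* sort. Unless stated otherwise, signs are 0 and nothing is pinned or armed. The modes are as follows.

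- Each state is a mode.
- Each condition $\sigma=\varepsilon$ of each instruction gives a new mode, which pins $\sigma$ and gives it sign $\varepsilon$.
- Each condition $\sigma:\varepsilon\to\varepsilon'$ of each instruction gives a new mode. It arms $\sigma$, gives $\sigma$ sign $\varepsilon$ and all other sorts sign $1-\varepsilon'$, and pins the sorts outside the scope. We say that this mode *tests* $\sigma$.
- One further mode $\dagger$ pins and arms $E_1$, and gives $E_0$ sign $1-\eta$. It tests nothing.

Given a mode $\gamma$ and $q\subseteq W$, the *colour* of a point $w$ of sort $\sigma$ is $q(w)\oplus\mathrm{sg}_\gamma(\sigma)$, where $\oplus$ is addition modulo 2. The pair $(\gamma,q)$ is *proper* if all points of pinned sorts have colour 0. It is a *position* if, in addition, every point of a tested sort with colour 0 has a successor with colour 1.

An assignment on the scope of an instruction satisfies one of its conditions iff it extends to a position in the mode of that condition. For the extension, one gives colour 0 to the points outside the scope.

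A *link* is a pair $(G,K)$ of a set of modes and a set of sorts. The links are:

- $(\{\alpha\},K_\alpha)$, for each state $\alpha$;
- $(\{\gamma,\delta\},K)$, for each instruction $(\alpha,\beta,K,T)$ and consecutive terms $\gamma,\delta$ of $\alpha,\mu_1,\dots,\mu_r,\beta$, where the $\mu_i$ are the modes of its conditions in some fixed order;
- $(\{*,\dagger\},\{E_0\})$.

We write $o_0$ for the link $(\{\eta\},\emptyset)$. Positions $(\gamma,q)$ and $(\delta,r)$ are *adjacent via* $(G,K)$ if $\gamma,\delta\in G$ and $q,r$ agree on $W_K$.

### 5.3 The frame and the formula

Let $\Phi$ be an invariant on a thin structure $W$. For a state $\alpha$ and $q\subseteq W$, write $\Phi(\alpha,q)$ for $\Phi(\alpha,q\cap W_{K_\alpha})$. Let $C$ be the closure under adjacency of the set of such positions with $\Phi(\alpha,q)=\eta$.

A path through the modes of an instruction keeps the assignment on its scope fixed. It either returns to its starting node or passes all the conditions. A path through $\dagger$ returns to its starting node. So by (I2), for states $\alpha$ and positions $(\dagger,q)$,
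$$(\alpha,q)\in C\iff\Phi(\alpha,q)=\eta,\qquad(\dagger,q)\in C\iff\Phi(*,q)=\eta.\tag{1}$$
In particular, $C$ contains all positions in mode $\eta$ and none in mode $1-\eta$.

**The worlds.** A *vector* is a map from modes to $\{0,1\}$. We introduce the following *names*:

- a *control* $c_\gamma$ for each mode $\gamma$;
- $\pi$, and $k_b$ for each vector $b$;
- $z_j$ for $2\le j<m$;
- a *selector* $s(o,\delta,r)$ for each link $o$ and each $(\delta,r)\in C$;
- $t^o_j$ for each link $o$ and $3\le j\le m+1$.

Each name $x$ has a *copy* $x^a$, with vector $a$, for every vector $a$. Let $J_a$ be the set of copies with vector $a$, and $J$ the set of all copies. Let $U$ be the set of copies of names other than controls.

Let $L_2^o$ consist of the copies of the selectors of $o$. For $j\ge3$, let $L_j^o$ consist of the copies of $t_j^o$. The *layer* $L_j$ is the union of the sets $L_j^o$, together with the copies of $z_j$ if $j<m$.

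For each $w\in W$ of sort $\sigma$ and each $\varepsilon\in\{0,1\}$, add a *detector* $d(w,\varepsilon)$ with vector $\gamma\mapsto\varepsilon\oplus\mathrm{sg}_\gamma(\sigma)$. The set $S$ of worlds consists of $W$, $J$ and the detectors.

The *side* $S(\gamma,\varepsilon)$ consists of the worlds whose vector has value $\varepsilon$ at $\gamma$. If $\varepsilon=0$, it also contains the points of the sorts pinned by $\gamma$.

**The relation.** For $o=(G,K)$, call $s(o,\delta,r)$ *inner* if $\delta\in G$, and *outer* otherwise. Put $(G',K')=(G,K)$ in the first case and $(G',K')=(\{\delta\},\Sigma)$ in the second. The accessibility relation is reflexive, and is otherwise given by this table.

| World | Sees |
|---|---|
| $w\in W$ of sort $\sigma$ | its successors, and each $J_a$ such that $a(\gamma)=0$ for all $\gamma$ that arm $\sigma$ |
| $d(w,\varepsilon)$ with vector $a$ | $w$ and $J_a$ |
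| $c_\gamma^a$ | $S(\gamma,a(\gamma))$ |
| a copy of $\pi$ | $S$ |
| a copy of $k_b$ | $U$, and $c_\gamma^b$ for all $\gamma$ |
| a copy of $z_2$ | $U$ |
| a copy of $z_j$, $j\ge3$ | $J\setminus L_{j-1}$ |
| a copy of $t_j^o$ | $(J\setminus L_{j-1})\cup L^o_{j-1}$ |
| a copy of $s(o,\delta,r)$ | $U$; all copies of $c_\gamma$ for $\gamma\notin G'$; all points of sorts tested by modes in $G'$; and $d(w,1-r(w))$ for $w\in W_{K'}$ |

The first row has two exceptions:

- For $3\le j\le m$, points of $E_j$ see nothing in $L_{j-1}$.
- Points of $E_2$ see no copy of $c_\dagger$. If $m$ is odd, they see no copy of any control.

Put $E_{m+1}=\emptyset$. Two facts can be read off the table.

- (F1) Every world sees a copy of every name other than a control, except that worlds in $L_{j+1}\cup E_{j+1}$ may miss names of $L_j$, for $2\le j\le m$.
- (F2) All copies of a name other than a control see the same worlds.

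**The formula.** We divide the worlds into finitely many *kinds*:

- each sort is a kind;
- the detectors $d(w,\varepsilon)$ with $w$ of sort $\sigma$ form a kind $(\sigma,\varepsilon)$;
- each copy of a name other than a selector is a kind by itself;
- for each link and each vector, the inner selector copies form one kind and the outer ones another.

The kinds in the third item and the inner kinds of $o_0$ are called *fixed*. They are always nonempty. Take one variable for each kind. Using $\boxdot$ and its dual, let $\theta$ say the following of the current world.

- ($\theta$1) It has exactly one kind.
- ($\theta$2) Unless it is an outer selector, it sees only worlds of its own kind and of the kinds permitted by its row, taking account of the exceptions. Here "its successors" permits the sorts given by the arrows. The row of an inner selector permits the detector kinds $(\sigma,\varepsilon)$ with $\sigma\in K$.
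- ($\theta$3) It sees a world of each fixed kind listed in its row, again taking account of the exceptions. For an outer selector of $(G,K)$, we require this just for the fixed kinds in $U$ and the kinds $c^a_\gamma$ with $\gamma\in G\cup\{1-\eta\}$.
- ($\theta$4) If its kind is a sort $\sigma$, it sees a world with sort in $\Lambda$ for each arrow $\sigma\Rightarrow\Lambda$. If its kind is $\pi^a$, it sees a world of sort $E_m$.

The formula $\theta$ depends only on the program, and is computable from it. It is true throughout the model just built. For outer selectors, this uses the absence of mode $1-\eta$ from $C$.

### 5.4 Proof of the Simulation Theorem

Consider any model throughout which $\theta$ is true. We use $W,U,L_j,L_j^o$ for the corresponding unions of kinds, and call any world of kind $x^a$ a copy of $x$. Then $W$ is a structure, as described in (b). All fixed kinds are nonempty, and (F1) holds for names other than selectors.

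Let $(\gamma,q)$ be proper. Give each world outside $W$ the colour $a(\gamma)$, where $a$ is the vector of its kind. Let $A(\gamma,q)$ be the set of worlds of colour 1.

**Lemma 11.** *In such a model, put $A_j=\blacktriangle^jA(\gamma,q)$.*

1. *$A_1$ misses $U$, and a copy of $c_\delta$ is in $A_1$ iff $\delta=\gamma$.*
2. *$A_1$ misses every sort not armed by $\gamma$. If $(\gamma,q)$ is a position, it also misses any sort tested by $\gamma$.*
3. *A detector of kind $(\sigma,\varepsilon)$ is in $A_1$ iff $q$ has value $\varepsilon$ at all points of $W$ that it sees.*
4. *For $2\le j\le m$, a world is in $A_j$ iff it sees no member of $A_{j-1}$. Moreover, $A_j\subseteq L_j\cup E_j$.*

*Proof.* The following worlds see copies of $\pi$ of both colours: those in $U$, the copies of $c_\delta$ with $\delta\neq\gamma$, and the points of unarmed sorts. A copy of $c_\gamma$ sees only one colour. In a position, a point of a tested sort sees colour 0 in $J$, and sees colour 1 at itself or at a successor. A detector of kind $(\sigma,\varepsilon)$ sees only the colour $\varepsilon\oplus\mathrm{sg}_\gamma(\sigma)$ outside $W$. This proves 1–3.

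We prove 4 by induction on $j$. Every world sees a copy of $\pi$, and no such copy is in $A_{j-1}$. This gives the first assertion.

Every world outside $L_2\cup E_2$ sees a copy of $c_\gamma$, so $A_2\subseteq L_2\cup E_2$. For $2\le j<m$, the copies of $z_j$ see no member of $A_{j-1}$, so they lie in $A_j$. By (F1), $A_{j+1}\subseteq L_{j+1}\cup E_{j+1}$. ∎

In particular, for $3\le j\le m$:
$$\text{a world of }L_j^o\text{ is in }A_j\text{ iff it sees no member of }A_{j-1}\cap L_{j-1}^o.\tag{2}$$
Likewise, for $3\le j\le m$, and also for $j=2$ when $\gamma=\dagger$:
$$\text{a point of }E_j\text{ is in }A_j\text{ iff it has no successor in }A_{j-1}.\tag{3}$$

*Proof of Theorem 10(a).* We show that the frame of Section 5.3 is in $\mathbb F_n$. Let $A\subseteq S$ be arbitrary, put $A_i=\blacktriangle^iA$, and suppose that $A_n\ne S$. Then none of $A_0,\dots,A_{m+1}$ is trivial.

Let $1\le i\le m$. No copy of $\pi$ is in $A_i$, so $A_{i+1}$ is the set of worlds that see no member of $A_i$. By (F2), $A_i\cap U$ contains either all or none of the copies of each name. Since $A_{i+1}\neq\emptyset$, (F1) gives:
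$$\text{for }1\le i\le m,\text{ the set }A_i\text{ misses }L_{m+1}\text{ and contains no copy of any }k_b.\tag{4}$$

*Step 1: $A_1$ misses $U$.* Otherwise $A_1$ meets a layer. We claim that each $A_i$ with $1\le i\le m$ then meets a layer $L_j$ with $j>i$. For $i=m$, this contradicts (4).

Suppose that $i<m$ and $A_i$ meets $L_j$ with $j>i$. By (4) and (F1), we have $j\le m$ and $A_{i+1}\subseteq L_{j+1}\cup E_{j+1}$. If $A_{i+1}$ missed $L_{j+1}$, we would have $j+1\le m$ and $A_{i+1}\subseteq W$. The copies of $k_b$ would then lie in $A_{i+2}$, although $i+2\le m$. This contradicts (4), and proves the claim.

*Step 2: $A$ or its complement codes a proper pair.* No copy of $k_b$ is in $A_2$. So by Step 1, for every vector $b$ there is a mode $\gamma$ with $c_\gamma^b\in A_1$. This means that $A$ is constant on $S(\gamma,b(\gamma))$.

Hence there is a mode $\gamma$ such that $A$ is constant on each of its two sides. Otherwise we could choose $b$ to pick, for every mode, a side on which $A$ is not constant. The two values differ, for otherwise the copies of $k_b$ would be in $A_1$. Complementing $A$ does not change $A_1$, so we may assume that $A=A(\gamma,q)$ with $(\gamma,q)$ proper.

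*Step 3: $A_{m+1}$ is empty.* By Lemma 11 and the table, the copies of $s(o,\delta,r)$ are in $A_2$ iff three things hold: $\gamma\in G'$, the pair $(\gamma,q)$ is a position, and $q,r$ agree on $W_{K'}$. Here we use that a point violating the test of $\gamma$ sees only colour 0, and so lies in $A_1$.

Since $C$ is closed under adjacency, $A_2$ meets $L_2^o$ iff $(\gamma,q)\in C$. By (2), $A_m$ meets $L_m^o$ iff
$$(\gamma,q)\in C\iff m\text{ is even}.\tag{5}$$
This condition does not depend on $o$. We show that it holds.

The set $A_m$ is a nonempty subset of $L_m\cup\{e_m\}$, and $L_m$ is the union of the $L_m^o$. So only the case $e_m\in A_m$ needs an argument.

- Let $\gamma=\dagger$. By (3), $e_1\in A_1$ iff $m$ is odd. Also, $e_1\in A_1$ iff $e_0$ has colour 0, that is, iff $q(e_0)=1-\eta$. For either parity of $m$, we obtain $q(e_0)=1$. Now (I3) and (1) give (5).
- Let $\gamma\ne\dagger$ and $m$ be even. By (3), $e_2\in A_2$. But $e_2$ sees a copy of $c_\gamma$, so this case cannot occur.
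- Let $\gamma\ne\dagger$ and $m$ be odd. By (3), $e_2\notin A_2$, so $e_2$ sees a member of $A_1$. This member is in $W$, because $e_2$ sees no control. By Lemma 11(2), $(\gamma,q)$ is not a position. It is therefore outside $C$, and (5) holds.

Thus $A_m$ meets every $L_m^o$. Every world in $L_{m+1}$ sees a member of $A_m$, and by (F1) so does every other world. Hence $A_{m+1}=\emptyset$, a contradiction. ∎

*Proof of Theorem 10(b).* For a position $(\gamma,q)$ with $q\in\mathcal A$, we have $A(\gamma,q)\in\mathcal A$. Put $F(\gamma,q)=1$ if $A_m\ne\emptyset$, and $F(\gamma,q)=0$ otherwise.

Fix a link $o=(G,K)$. If $A_m\ne\emptyset$, then by Lemma 3(2) a copy of $t^o_{m+1}$ sees a member of $A_m$. By Lemma 11(4) and ($\theta$2), this member is in $L_m^o$. So $F(\gamma,q)=1$ iff $A_m$ meets $L_m^o$. By (2), $F(\gamma,q)$ is determined by $A_2\cap L_2^o$.

Suppose $\gamma\in G$. The outer selectors of $o$ see a copy of $c_\gamma$, so they are outside $A_2$. By Lemma 11, the only members of $A_1$ that an inner selector can see are detectors for sorts in $K$. For this, note that the only link containing $\dagger$ has no tested sorts. Membership of these detectors in $A_1$ depends only on $q\cap W_K$. Hence $F$ has the same value at positions adjacent via $o$.

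For nodes with $u\in\mathcal A$, put $\Phi(\alpha,u)=F(\alpha,u)$. An assignment in $\mathcal A$ that joins two nodes gives a path of adjacent positions between them, with all their sets in $\mathcal A$. So (I2) holds.

For (I1), consider $o_0$. In mode $\eta$, all its inner selectors are in $A_2$. In mode $1-\eta$, none of its selectors is in $A_2$, since each sees a copy of $c_{1-\eta}$. By (2) and ($\theta$3), in each of these modes $A_j\cap L_j^{o_0}$ alternates between empty and nonempty as $j$ increases. Thus $\Phi(\eta,\emptyset)=\eta$ and $\Phi(1-\eta,\emptyset)=1-\eta$.

For (I3), let $M(e)\subseteq u\subseteq E_0$. The position $(\dagger,u)$ is adjacent to $(*,u)$, and it gives $M(e)$ colour $\eta$. So a point of $E_1$ reached from $e$ in $m-1$ steps is in $A_1$ iff $m$ is odd. By (3) and induction, a point of $E_j$ reached from $e$ in $m-j$ steps is in $A_j$ iff $m-j$ is even. Hence $e\in A_m$, and $\Phi(*,u)=1$. ∎

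## 6 Undecidability and incompleteness

We keep $n\ge4$ fixed. For a program with formula $\theta$, put $\chi=\neg\boxdot^{n-1}\theta$. By Lemma 3(1), if $\chi$ fails anywhere in an $n$-space, under a valuation in $\mathcal A$, then Theorem 10(b) applies.

### 6.1 Counter machines

A *counter* consists of three sorts $Z,X_0,X_1$, with arrows $X_0\Rightarrow\{X_1\}$ and $X_1\Rightarrow\{Z,X_0\}$. Put $Y_0=\{Z,X_0\}$ and $Y_1=\{X_1\}$. The *standard counter* is $\mathbb N$, where the successor of the point $k+1$ is $k$. In it, $Z=\{0\}$, the set $X_0$ contains the other even numbers, and $X_1$ contains the odd ones.

In any structure, define *numerals* as follows. Let $\overline0=Z$, and let $\overline{k+1}$ be the set of points of $X_{(k+1)\bmod2}$ with a successor in $\overline k$. In the standard counter, $\overline k=\{k\}$. In the situation of Theorem 10(b), all numerals belong to $\mathcal A$.

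Write $\mathrm{copy}(\sigma)=\{\sigma:0\to0,\ \sigma:1\to1\}$, and put
$$T_0=\mathrm{copy}(X_1),\qquad T_1=\mathrm{copy}(X_0)\cup\{Z=0\},\qquad T_{\rm zero}=\{Z=1,\ X_0=0\}.$$

We use deterministic counter machines [12]. At each label, such a machine halts, or increments a counter, or tests a counter for zero and decrements it if it is positive. The initial configuration $\mathfrak c_0$ has all counters at zero.

Given a machine, take a counter in the above sense for each of its counters. Take a *machine state* $(l,\vec a)$ for each label $l$ and tuple $\vec a$ of parities. Its set of sorts consists of $Y_{a_i}$ from the $i$-th counter, for each $i$. If $l$ acts on counter $i$, add instructions from $(l,\vec a)$ to states with the appropriate next label:

- for an increment, change $a_i$ and impose $T_{a_i}$ on counter $i$;
- for a decrement, change $a_i$ and impose $T_{1-a_i}$;
- for the zero branch, when $a_i=0$, keep $\vec a$ and impose $T_{\rm zero}$.

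Unless stated otherwise, an instruction from $\alpha$ to $\beta$ has scope $K_\alpha\cup K_\beta$. A configuration $\mathfrak c=(l,\vec k)$ is coded by the node $[\mathfrak c]$ whose state is $(l,\vec k\bmod2)$ and whose set is the union of the numerals $\overline{k_i}$. Let $\alpha_0$ be the state of $[\mathfrak c_0]$. Let $D$ be the set of configurations whose run meets the run from $\mathfrak c_0$.

**Lemma 12.** *In any structure, the codes of consecutive configurations are joined by a union of numerals. On standard counters, the set $\{[\mathfrak c]\mid\mathfrak c\in D\}$ is closed under joining by the above instructions, in either direction.*

*Proof.* The set $\overline k\cup\overline{k+1}$ satisfies $T_{k\bmod2}$, and $\overline0$ satisfies $T_{\rm zero}$. This gives the first assertion.

On a standard counter, $T_a$ says that the $Y_{1-a}$-part of the assignment is its $Y_a$-part shifted up by one. So a node joined to $[\mathfrak c]$ codes the successor or a predecessor of $\mathfrak c$. By determinism, $D$ is closed under both. ∎

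**Theorem 13.** *For $n\ge4$, no decidable set of formulas contains all theorems of $\mathbf K^\blacktriangle_n$ and only formulas valid on $\mathbb F_n$.*

*Proof.* Given a two-counter machine, form a program from the above instructions and the sorts and states required by Definitions 7 and 8. Add an instruction from $1$ to $\alpha_0$ that imposes $T_{\rm zero}$ on both counters. Add instructions without conditions from each halting state to $0$.

Suppose the machine halts. By Lemma 12, in the situation of Theorem 10(b) a finite chain of joins by assignments in $\mathcal A$ connects $(1,\emptyset)$ to $(0,\emptyset)$. So there is no $\mathcal A$-invariant. Hence $\chi$ cannot fail in the canonical model, and it is a theorem of $\mathbf K^\blacktriangle_n$.

Suppose the machine does not halt. Then $D$ contains no halting configuration. Take the thin structure with standard counters. Give value 1 to $(1,\emptyset)$, to all nodes at $*$, and to $[\mathfrak c]$ for $\mathfrak c\in D$. Give value 0 to all other nodes. This is an invariant by Lemma 12. By Theorem 10(a), $\chi$ is not valid on $\mathbb F_n$.

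A decidable set as in the statement would therefore decide the halting problem. ∎

### 6.2 The logic of the frames

**Theorem 14.** *For $n\ge4$, the set of formulas valid on $\mathbb F_n$ is $\Pi^0_2$-hard.*

*Proof.* Consider three-counter machines that only ever increment their third counter, and write $|\mathfrak c|$ for its value in $\mathfrak c$. It is $\Pi^0_2$-hard to decide whether $|\mathfrak c|$ is unbounded on the run from $\mathfrak c_0$. Indeed, two counters suffice to simulate the enumeration of a recursively enumerable set [12], and the third can count its distinct elements. Infinity of such a set is a $\Pi^0_2$-complete property.

We build a program for which $\chi$ is valid on $\mathbb F_n$ iff $|\mathfrak c|$ is unbounded on this run.

Start with the machine states and instructions preceding Lemma 12. Add a fourth counter $Z',X_0',X_1'$, called the *clock*, and an arrow $E_0\Rightarrow\{X_0'\}$. Add $Y'_{a_3}$ to the sorts of each state $(l,\vec a)$. Add $\mathrm{copy}(X'_{a_3})$ to each instruction from $(l,\vec a)$ that increments the third counter. Such an instruction shifts the contents of the clock down by one.

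Finally, add states $\beta_1,\beta_2$ with $K_{\beta_1}=\{E_m\}$ and $K_{\beta_2}=\{E_0,E_m\}$, and the following instructions.

| | From, to | Scope | Conditions |
|---|---|---|---|
| (A) | $*,\ \alpha_0$ | $K_*\cup K_{\alpha_0}$ | $\mathrm{copy}(E_0)$; $T_{\rm zero}$ on the three machine counters |
| (B) | $\alpha,\ 0$, for each machine state $\alpha$ with $a_3=0$ | $K_\alpha\cup\{X_1'\}$ | $Z'=0$; $X_0':1\to1$; $X_1':1\to1$ |
| (C) | $*,\ \beta_1$ | $\{E_0,E_m\}$ | $\mathrm{copy}(E_0)$ |
| (D) | $\beta_1,\ \beta_2$ | $\{E_0,\dots,E_m\}$ | $E_j:1\to1$ for $1\le j\le m$ |
| (E) | $\beta_2,\ 0$ | $\{E_0,\dots,E_m\}$ | $E_j:1\to1$ for $2\le j\le m$; $E_1:1\to0$ |

*The bounded case.* Choose an even $h$ greater than all values $|\mathfrak c|$ on the run. As the third counter never decreases, $h>|\mathfrak c|$ for all $\mathfrak c\in D$. Take the thin structure with four standard counters in which the successors of $e_0$ are $e_m$ and the clock point $h$.

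Define $\Phi$ by (I1) and
$$\Phi(*,u)=u(e_0),\qquad\Phi(\beta_1,u)=u(e_m),\qquad\Phi(\beta_2,u)=u(e_m)\,u(e_0).$$
Consider a node $(\alpha,u)$ at a machine state. If, ignoring the clock, it is $[\mathfrak c]$ for some $\mathfrak c\in D$, let its value be the value of $u$ at the clock point $h-|\mathfrak c|$. Otherwise let its value be 0.

The machine instructions preserve $\Phi$, by Lemma 12 and the shift of the clock. Instructions (A) and (C) copy the relevant value. An assignment satisfying (B) is 0 on the whole clock. An assignment $q$ satisfying (D) has $q(e_m)\le q(e_0)$, and one satisfying (E) has $q(e_m)q(e_0)=0$.

So (I2) holds, and (I3) is clear. By Theorem 10(a), $\chi$ is not valid on $\mathbb F_n$.

*The unbounded case.* Suppose $\chi$ fails on a frame in $\mathbb F_n$, which we may take to be rooted. Theorem 10(b), with $\mathcal A$ the full power set, gives an invariant $\Phi$ on a structure $W$.

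We first show that some $M(e)$ is finite. Suppose not, and choose $e^*\in E_m$ for which the cardinality $\kappa$ of $M(e^*)$ is least. Choose a successor $g(w)\in E_m$ for each $w\in E_0$, and put $Q=g[M(e^*)]$.

The sets $M(e)$ with $e\in Q$ are at most $\kappa$ in number, and each has at least $\kappa$ elements. By recursion of length at most $\kappa$, choose two previously unused points from each, and put just one of the two into a set $r\subseteq E_0$. Each of these sets $M(e)$ then meets both $r$ and $E_0\setminus r$. We obtain
$$1=\Phi(*,g^{-1}[Q])=\Phi(\beta_1,Q)=\Phi(\beta_2,Q\cup r)=\Phi(0,\emptyset)=0.$$
The first equality is (I3), and the next three use (C), (D) and (E). For (D), extend $Q\cup r$ by the points of $E_j$, $0<j<m$, that reach $r$ in $j$ steps. For (E), use instead those that reach $E_0\setminus r$ in $j$ steps. This contradiction shows that some $M(e)$ is finite.

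Fix such an $e$. For each $w\in E_0\cup X_0'\cup X_1'$, choose a successor $f(w)$ in the clock. Let $H_i$ be the set of clock points whose $f$-path either reaches $Z'$ in fewer than $i$ steps or never reaches it. For $w\in X'_0\cup X'_1$,
$$w\in H_{i+1}\iff f(w)\in H_i.\tag{6}$$
Since $M(e)$ is finite, there is an even $h$ with $f[M(e)]\subseteq H_h$. By (I3), the node $(*,E_0\cap f^{-1}[H_h])$ has value 1. Instruction (A) joins it to the code of $\mathfrak c_0$, extended by the $Y_0'$-part of $H_h$.

Now follow the run. By Lemma 12 and (6), we can join successive codes so that the clock holds the $Y'_{|\mathfrak c|\bmod2}$-part of $H_{h-|\mathfrak c|}$. Since the third counter is unbounded, we reach a configuration with $|\mathfrak c|=h$.

The set $H_0$ misses $Z'$ and is closed under $f$. So (B) joins this last node to $(0,\emptyset)$, contradicting (I1) and (I2). Hence $\chi$ is valid on $\mathbb F_n$. ∎

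*Proof of Theorem 1(2).* Undecidability and hardness are Theorems 13 and 14. If $\mathbf K^\blacktriangle_n$ were the logic of some class of frames, it would be the logic of $\mathbb F_n$. This is impossible, since its theorems are recursively enumerable.

Suppose a set of first-order sentences defined $\mathbb F_n$. It would entail the universal closure of the standard translation of $\blacktriangle^np$. By compactness, a finite subset would do so, and this subset would define $\mathbb F_n$. The formulas valid on $\mathbb F_n$ would then be recursively enumerable, again contradicting Theorem 14. ∎

## 7 Related work

The operator $\blacktriangle$ has the same semantics as an agreement operator of Humberstone [10]. Its minimal system and canonical model are taken here from Fan [5]. General ways of transferring completeness to languages that ignore reflexive arrows are developed in [8, 18]. Theorem 14 shows that no method yields a recursive axiomatization over $\mathbb F_4$, although this class is defined by a single formula of the language itself.

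The closest earlier work concerns ordinary noncontingency, $\Delta\varphi=\Box\varphi\lor\Box\neg\varphi$. The systems $\mathbf T+\Delta^np$ were considered by Montgomery and Routley [13], in connection with counting modalities, and by Mortensen [14]. We cite these two notes from memory and make no priority claim for the orders $n\le3$. The first two systems are the trivial logic and $\mathbf{S5}$. Our results cover the whole sequence.

**Corollary 15.** *The normal modal logic $\mathbf T+\Delta^np$ is Kripke complete and decidable for $1\le n\le3$. For $n\ge4$, it is Kripke incomplete and undecidable, and the logic of its frames is $\Pi^0_2$-hard.*

*Proof.* Translate $\blacktriangle$ as $\Delta$, and $\Box$ as $\boxdot$. These translations send the axioms and rules of each of $\mathbf K^\blacktriangle_n$ and $\mathbf T+\Delta^np$ to theorems and derived rules of the other. They are mutually inverse up to provable equivalence, and they preserve truth on reflexive frames. Passing to the reflexive closure of a frame does not affect $\mathcal L(\blacktriangle)$. So Theorem 1 applies. ∎

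Higher-order ignorance has also been studied over $\mathbf{S4}$, where the orders above the second reduce to the second [7, 6]. We assume no transitivity, and the frames of Section 5 are not transitive.

Incomplete extensions of $\mathbf T$ go back to Thomason [16], and simple incomplete logics were given in [2, 3]. Finitely axiomatized undecidable logics are also well known [11, 4], as is the high complexity of consequence over frames [17]. The undecidability constructions there put the description of a computation into the axioms. Here the axiom is given in advance, and the computation has to be encoded in the formula being tested.

Two devices in Section 6 are classical. The use of determinism to make an undirected simulation faithful is due to Post [15]. The construction of the splitting set $r$ is Bernstein's diagonal argument.

## 8 Conclusion and future work

The axioms $\blacktriangle^np$ divide sharply between the third and fourth orders. Up to the third, they express first-order conditions and give complete, decidable systems. From the fourth on, they give undecidable, incomplete systems, and the logics of their frames are not recursively axiomatizable.

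Three questions remain. First, Theorem 14 gives only a lower bound, and we do not know the exact complexity of validity on $\mathbb F_n$ for $n\ge4$. Second, our frames are not symmetric, so the construction does not settle what happens when $\blacktriangle^np$ is added to the symmetric system $\mathbf{KB}^\blacktriangle$ of [5]. Third, one may ask for a similar classification of the reduction laws $\blacktriangle^kp\leftrightarrow\blacktriangle^np$.

## References

[1] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[2] J. van Benthem. Two simple incomplete modal logics. *Theoria* 44 (1978), 25–37.

[3] G. Boolos and G. Sambin. An incomplete system of modal logic. *Journal of Philosophical Logic* 14 (1985), 351–358.

[4] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[5] J. Fan. Logics of strong noncontingency. arXiv:1505.03950, 2015.

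[6] J. Fan. Axiomatizing Rumsfeld ignorance. arXiv:2507.17776, 2025.

[7] K. Fine. Ignorance of ignorance. *Synthese* 195 (2018).

[8] D. Gilbert and G. Venturi. Reflexive-insensitive modal logics. *Review of Symbolic Logic* 9 (2016), 167–180.

[9] J. Hintikka. *The Semantics of Questions and the Questions of Semantics*. Acta Philosophica Fennica 28, 1976.

[10] L. Humberstone. The modal logic of agreement and noncontingency. *Notre Dame Journal of Formal Logic* 43 (2002).

[11] S. Isard. A finitely axiomatizable undecidable extension of K. *Theoria* 43 (1977).

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] H. Montgomery and R. Routley. Modalities in a sequence of normal non-contingency modal systems. *Logique et Analyse* 12 (1969).

[14] C. Mortensen. A sequence of normal modal systems with non-contingency bases. *Logique et Analyse* 19 (1976).

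[15] E. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12 (1947), 1–11.

[16] S. K. Thomason. An incompleteness theorem in modal logic. *Theoria* 40 (1974).

[17] S. K. Thomason. Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21 (1975).

[18] P. Teixeira Yago. Importing soundness and completeness in modal logics. arXiv:2606.23852, 2026.
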